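# A critical noise strength for unbounded firing in an excitable phase oscillator with event-triggered feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a noisy Adler oscillator with event-triggered positive feedback, the activity runs away when the feedback strength $a$ reaches one. We ask whether the stationary firing rate stays bounded on the excitable regime, where $a<1$ and the noiseless system has no limit cycle. For a fixed noise strength $D>0$ and a fixed feedback time $\tau$, we prove that it is unbounded if and only if $2<\tau<2+2D$. In that case the largest rate in the excitable regime grows like $(1-a)^{-(1-D_c/D)/2}$, with $D_c=\tau/2-1$, although the constant drive tends to zero. The main step is an asymptotically exact formula for the rate. It holds for $\tau\ge2$ along every approach to the point of zero drive and unit feedback from positive drive and $a<1$. It contains at most two constants, which are characterized but not given in closed form. No separation of timescales is assumed.

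## I. Introduction

Many pulse-generating systems, among them neurons and lasers, are modeled by Adler's equation [1],

$$\dot\phi=\omega-\sin\phi .$$

For $0<\omega<1$ the phase comes to rest, and a full turn, called an event, has to be induced by a perturbation such as noise.

Kromer, Lindner and Schimansky-Geier [2] let each event add a decaying contribution to the drive, with strength $a$ and decay time $\tau$. For $\tau\to\infty$ they showed that positive feedback shrinks the excitable regime to $\omega<\sqrt{1-a^2}$. They also noted that the firing rate diverges as $a\nearrow1$ if $\omega>1$. In their phase diagram, the excitable regime touches the runaway line $a=1$ in a single point, the *corner* $(\omega,a)=(0,1)$.

This raises a question: **can firing that is sustained only by noise be arbitrarily fast, at a fixed noise strength?** Near the corner two effects compete. The feedback almost reproduces the activity that caused it, but the drive must vanish for the system to stay excitable.

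The existing theory does not decide this competition. Its rate formulas replace the feedback by its mean, which requires slow feedback [2]. In that approximation, Kromer, Pinto, Lindner and Schimansky-Geier [3] found that noise can create a state of high activity outside the deterministic bistable regime. This is the closest earlier result. Related rotators have been studied with slowly adapting feedback [4] and with delayed feedback [5]. Near-critical feedback is better understood for Hawkes processes, where the event intensity is prescribed as a function of the feedback [6, 7]. Noise-dependent exponents are also familiar from diffusion in a logarithmic potential [8].

Here we answer the question for all $\tau>0$ and $D>0$. We find that the phase nonlinearity produces a logarithmic potential for the feedback variable, of strength exactly $\tau/2-1$. Sampled at the events, this variable is a Markov chain with asymptotically small drift. Such chains go back to Lamperti [9], and near-critical families were studied in Ref. [10]. From Denisov, Korshunov and Wachtel [11] we borrow the idea of building test functions from a diffusion with a slightly perturbed drift. A limit law for the rescaled chain would not suffice here, because states that are rarely visited at events can account for most of the elapsed time.

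Section II defines the model. Section III locates the excitable regime near $a=1$ and gives the rate formula. Section IV derives the critical noise strength, and Sec. V discusses the results. The rate formula is proved in Appendices A–C.

## II. The model

We write $\omega$ and $w$ for the quantities called $\omega_0$ and $\Delta\omega$ in Ref. [2]. Between events,

$$d\phi=(\omega+w-\sin\phi)\,dt+\sqrt{2D}\,dW,\qquad \tau\dot w=-w, \tag{1}$$

where $W$ is a standard Wiener process. When $\phi$ reaches $2\pi$, it is reset to $0$ and $w$ increases by $2\pi a/\tau$. As in the first-passage formulas of Ref. [2], the phase has no lower boundary, so a backward turn must be undone before the next event. We consider $0<\omega<1$ and $0<a<1$, and use the boundary values as auxiliary cases. We abbreviate

$$\varepsilon=1-a,\qquad \lambda=2\pi\tau,\qquad c=\frac\tau2-1,\qquad \kappa=\frac cD .$$

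Let $u$ be the value of $\tau w$ just after an event. Let $T$ be the following interevent interval and $m(u)=\mathbb E\,T$ its mean. The next value of $u$ is

$$ue^{-T/\tau}+2\pi a=u+X-2\pi\varepsilon, \tag{2}$$

where, by integrating Eq. (1),

$$X=2\pi-\int_0^Tw\,dt=\int_0^T(\omega-\sin\phi)\,dt+\sqrt{2D}\,W_T. \tag{3}$$

In particular, $2\pi-u\le X\le2\pi$.

For $D>0$ the chain (2) has a unique stationary law $\mu$. We write $\mu(f)$ for the average of $f$, and $\mu(f;B)$ for its integral over a set $B$. The firing rate, that is, the long-time number of events per unit time, is

$$r=\frac1{\mu(m)}\le\frac1{\pi\varepsilon}. \tag{4}$$

These facts are proved in Appendix A.

The **excitable regime** $\mathbf A$ is the set of $(\omega,a)\in(0,1)^2$ for which the system with $D=0$ and the given $\tau$ has no periodic firing.

Throughout, $\tau$ and $D$ are fixed. The constants $C,\alpha>0$ and those implied by $O(\cdot)$ may depend on them, but not on $u,\omega,\varepsilon$. The sign $\sim$ means that the ratio tends to one.

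## III. Mean interevent interval near the runaway threshold

### A. A single fast cycle

**Lemma 1.** *Let $\tau>0$ and $D\ge0$. For large $u$, uniformly in $0\le\omega\le1$,*

$$\mathbb EX=\frac\lambda u\Big(\omega-\frac cu\Big)+O(\omega u^{-2}+u^{-3}), \tag{5}$$

$$\mathbb EX^2=\frac{2D\lambda}u+O(u^{-3/2}),\qquad \mathbb E|X|^3=O(u^{-3/2}),\qquad \Pr(|X|>1)=O(e^{-\alpha u}). \tag{6}$$

*Proof.* Put $w_0=u/\tau$, $t_*=4\pi/w_0$ and $S=\min(T,t_*)$. On $[0,S]$ we have $w=w_0+O(1)$ and $\phi=w_0t+O(t)+\sqrt{2D}\,W_t$. Hence $T>t_*$ forces $\sqrt{2D}\,W_{t_*}\le-\pi$, and

$$\Pr(T>t_*)+\mathbb E|\phi(S)-2\pi|=O(e^{-\alpha u}). \tag{7}$$

Let $f$ be a trigonometric polynomial with mean $\bar f$. Itô's formula for a primitive of $f$ gives $2\pi\bar f=w_0\,\mathbb E\int_0^Sf(\phi)\,dt+O(1/u)$. Thus

$$\mathbb E\int_0^Sf(\phi)\,dt=\frac{\lambda\bar f}u+O(u^{-2}). \tag{8}$$

In particular, $\mathbb ES=\lambda/u+O(u^{-2})$.

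Next, the function $(1-\cos\phi)/w$ vanishes at $\phi=0$ and $\phi=2\pi$. Its drift is

$$\sin\phi+\frac1w\Big[\omega\sin\phi-\sin^2\phi+D\cos\phi+\frac{1-\cos\phi}\tau\Big].$$

The bracket has mean $-c/\tau$, and $1/w=\tau/u+O(u^{-2})$. Equations (7) and (8) therefore give

$$\mathbb E\int_0^S\sin\phi\,dt=\frac{\lambda c}{u^2}+O(u^{-3}).$$

By Eq. (7) and $|X|\le u+2\pi$, replacing $T$ by $S$ in the last expression of Eq. (3) changes the moments by exponentially small amounts. This proves Eq. (5). The modified expression equals $\sqrt{2D}\,W_S+O(1/u)$, with $\mathbb EW_S^2=\mathbb ES$ and $|W_S|\le\max_{t\le t_*}|W_t|$. This proves Eq. (6). ∎

### B. Deterministic case

**Theorem 1.** *Near $a=1$ the excitable regime has the following form.*

1. *If $\tau<2$, then $\varepsilon$ is bounded away from zero on $\mathbf A$.*
2. *If $\tau=2$, then $\omega\le C\varepsilon$ on $\mathbf A$.*
3. *If $\tau>2$ and $\varepsilon$ is small, the drives with $(\omega,1-\varepsilon)\in\mathbf A$ form an interval with endpoints $0$ and*
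$$\omega_*(\varepsilon)\sim\sqrt{2(1-2/\tau)\,\varepsilon},\qquad\varepsilon\to0. \tag{9}$$

For $\tau\to\infty$, Eq. (9) matches the boundary $\sqrt{1-a^2}\sim\sqrt{2\varepsilon}$ of Ref. [2]. It also agrees with the numerical observation there that a finite $\tau$ extends bistability to smaller drives.

*Proof.* Let $D=0$. By comparison of solutions, $T$ is nonincreasing in $u$ and $\omega$. So $X(u)$ is defined on a half-line and is nondecreasing in $\omega$. It is continuous because the threshold is crossed transversally.

The map (2) is increasing, so periodic firing means a fixed point, $X(u)=2\pi\varepsilon$. Since $X(u)\to0$ as $u\to\infty$, a fixed point exists exactly when $X(u)\ge2\pi\varepsilon$ for some $u$.

If $\tau<2$, Eq. (5) gives $X(u)>0$ at $\omega=0$ for some large $u$. Monotonicity in $\omega$ proves part 1.

For the other parts we use a Prüfer-type substitution. Put $\Omega=\omega+w$. For $0<t<T$ the phase stays in $(0,2\pi)$, and we define $\psi\in(0,2\pi)$ by

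$$\cot(\psi/2)=\cot(\phi/2)-1/\Omega.$$

Then $\psi$ runs from $0$ to $2\pi$ during the cycle. Differentiation gives

$$\dot\psi=\Omega-(1-\cos\psi)\,G,\qquad G=\frac{\tau\omega+(\tau-2)w}{2\tau\Omega^2}, \tag{10}$$

and hence $X=\omega T-\int_0^T(1-\cos\psi)G\,dt$.

If $\tau=2$, fix $u$ so large that $\Omega\ge2$ throughout the cycle. Then $X\ge3\omega T/4\ge\omega/C$, which proves part 2.

Now let $\tau>2$, so that $G\ge c/(\tau\Omega)$. Fix $u_1$. We claim that, for small $\omega$, every completed cycle with $u\le u_1$ has $X<0$. Suppose instead that $X\ge0$, which means $\int_0^Tw\,dt\le2\pi$.

We have $\dot\psi\le\Omega\le\Omega_1:=1+u_1/\tau$. So the passage through $[\pi/2,3\pi/2]$ contributes at least $2\vartheta:=\pi c/(\tau\Omega_1^2)$ to $\int(1-\cos\psi)G\,dt$, where $\vartheta<\pi/4$. At the first time $t_1$ with $\psi=2\pi-\vartheta$, Eq. (10) yields

$$2\pi-\vartheta\le\omega t_1+2\pi-2\vartheta.$$

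Thus $t_1\ge\vartheta/\omega$ and $\Omega(t_1)\le\omega+\Omega_1e^{-\vartheta/(\omega\tau)}$. But $\dot\psi(t_1)\ge0$ requires $\Omega(t_1)^2\ge(1-\cos\vartheta)c/\tau$. For small $\omega$ this is a contradiction, which proves the claim.

For $u\ge u_1$, the error in Eq. (5) changes each of the two main terms by a factor $1+O(1/u_1)$. The maximum of $\lambda(\omega/u-c/u^2)$ is $\lambda\omega^2/4c$, attained at $u=2c/\omega$. Since $u_1$ is arbitrary, $\sup_uX\sim\lambda\omega^2/4c$ as $\omega\to0$. Comparison with $2\pi\varepsilon$ and monotonicity in $\omega$ prove part 3. ∎

### C. Finite noise strengths

A fast cycle lasts about $\lambda/u$. Lemma 1 therefore suggests that a large $u$ moves in time like a diffusion with noise strength $D$ and drift

$$b(u)=\omega-\frac{\varepsilon u}\tau-\frac cu .$$

The Boltzmann weight of this diffusion and its moments are

$$p(u)=u^{-\kappa}\exp\Big[\frac1D\Big(\omega u-\frac{\varepsilon u^2}{2\tau}\Big)\Big],\qquad M_k=\int_1^\infty u^kp(u)\,du. \tag{11}$$

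This picture fails for $u$ of order one. The next theorem shows that this range enters the rate only through two constants.

**Theorem 2.** *Let $\tau\ge2$ and $D>0$. There are constants $K>0$ and $Q$, depending only on $\tau$ and $D$, such that*

$$\boxed{\ r\sim\frac{M_1+Q}{K/\omega+2\pi\tau M_0}\ } \tag{12}$$

*as $(\omega,\varepsilon)\to(0,0)$ through positive values, with no condition on their ratio. If $\kappa\le2$, then $Q=0$. If $\kappa>2$, then $Q+1/(\kappa-2)>0$.*

The proof is given in the appendices. The numerator can be read as the number of events, and $2\pi\tau M_0$ as the time spent in bursts. The term $K/\omega$ represents the pauses during which the weak drive undoes backward turns.

## IV. Effect of noise on the firing rate

### A. Excitable regime

Let $\tau>2$ and $\omega=O(\sqrt\varepsilon)$. By Theorem 1 this covers the excitable regime near $a=1$. Then $p(u)\le Cu^{-\kappa}e^{-\varepsilon u^2/(4\tau D)}$. Since $\kappa>0$, it follows that $\omega M_0\to0$, so $r\sim\omega(M_1+Q)/K$.

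For $\kappa<2$ we substitute $u=x\sqrt{\tau D/\varepsilon}$ in $M_1$ and put $\beta=\omega\sqrt{\tau/(D\varepsilon)}$. For $\kappa=2$ we have $M_1\sim\frac12\ln(1/\varepsilon)$. For $\kappa>2$, dominated convergence gives $M_1\to1/(\kappa-2)$. Hence, uniformly for bounded $\beta$,

$$
r\sim\frac\omega K\times
\begin{cases}
\Big(\dfrac{\tau D}\varepsilon\Big)^{1-\kappa/2}\displaystyle\int_0^\infty x^{1-\kappa}e^{\beta x-x^2/2}\,dx, & 0<\kappa<2,\\[3mm]
\tfrac12\ln(1/\varepsilon), & \kappa=2,\\[1mm]
Q+1/(\kappa-2), & \kappa>2.
\end{cases} \tag{13}
$$

By Eq. (9), the edge of the excitable regime lies at $\beta\to2\sqrt\kappa$. We can now answer the question of the Introduction.

**Theorem 3.** *For all $\tau>0$ and $D>0$,*

$$\sup_{\mathbf A}r=\infty\quad\Longleftrightarrow\quad 2<\tau<2+2D. \tag{14}$$

*For $\tau>2$, put $D_c=\tau/2-1$, and let $r_{\max}(a)$ be the supremum of $r$ over the drives with $(\omega,a)\in\mathbf A$. As $a\nearrow1$,*

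$$
r_{\max}(a)\sim C_{\tau,D}\times
\begin{cases}
(1-a)^{(D_c/D-1)/2}, & D>D_c/2,\\
(1-a)^{1/2}\ln\frac1{1-a}, & D=D_c/2,\\
(1-a)^{1/2}, & D<D_c/2,
\end{cases} \tag{15}
$$

*with $0<C_{\tau,D}<\infty$.*

*Proof.* The right side of Eq. (13) increases with $\omega$. Evaluating it at $\omega_*$ gives Eq. (15).

By Eq. (4), the rate can be unbounded only as $\varepsilon\to0$. For $\tau>2$, Eq. (15) shows that this happens exactly when $D>D_c$. For $\tau<2$, the limit $\varepsilon\to0$ is excluded by Theorem 1. For $\tau=2$ we have $\omega\le C\varepsilon$ on $\mathbf A$ and $M_1=O(1/\varepsilon)$, so Eq. (12) gives $r\le(1+o(1))\,\omega M_1/K=O(1)$. ∎

For $\tau>2$ there are thus two thresholds. From $D=D_c/2$ on, the response $r/\omega$ diverges at the corner. At $D=D_c$ the rate itself changes its behavior: $r_{\max}$ tends to zero below $D_c$, to a positive limit at $D_c$, and to infinity above it. For example, $\tau=10$ gives $D_c=4$, and at $D=8$ the largest rate grows like $(1-a)^{-1/4}$.

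### B. Bistable regime

For $\omega>\omega_*$ a limit cycle coexists with the rest state. Without the sine in Eq. (1), the rate would be $\omega/(2\pi\varepsilon)$. Equation (12) shows how far beyond $\omega_*$ this value is reached.

**Corollary.** *Let $\tau>2$, $D>0$ and $\omega^2=\Lambda\,\varepsilon\ln(1/\varepsilon)$ with fixed $\Lambda>0$. As $\varepsilon\to0$,*

$$
\frac{2\pi\varepsilon\,r}\omega\to
\begin{cases}0,&\Lambda<\frac12-\frac1\tau,\\ 1,&\Lambda>\frac12-\frac1\tau.\end{cases}
$$

To leading order, the position of this transition does not depend on the noise strength.

*Proof.* Completing the square gives

$$p(u)=u^{-\kappa}\,e^{\tau\omega^2/(2D\varepsilon)}\,e^{-\varepsilon(u-\bar u)^2/(2\tau D)},\qquad\bar u=\frac{\tau\omega}\varepsilon. \tag{16}$$

Put $\theta=\Lambda\tau/2D$. We split both $\omega M_0$ and $\varepsilon M_1$ into three ranges.

- The range $u\le1/\omega$ contributes $o(1)$.
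- The range $1/\omega<u\le\bar u/2$ contributes at most $\varepsilon^{\kappa/2-3\theta/4+o(1)}$.
- The range $u>\bar u/2$ contributes $\varepsilon^{\kappa/2-\theta+o(1)}$, concentrated at $u\sim\bar u$.

If $\theta<\kappa/2$, both quantities tend to zero. If $\theta>\kappa/2$, both diverge and $M_1\sim\bar uM_0$. Inserting this in Eq. (12) gives the claim. ∎

## V. Summary and discussion

At a fixed noise strength, the firing rate is unbounded on the excitable regime exactly when $2<\tau<2+2D$. The two inequalities have different origins. For $\tau<2$, the noiseless system acquires a limit cycle before the feedback reaches its threshold. For $\tau>2+2D$, the logarithmic potential suppresses large bursts too strongly for them to compensate for the vanishing drive.

The exponents depend on $\kappa=(\tau-2)/2D$. The slow-feedback limit at fixed noise sends $\kappa$ to infinity, so it retains only the last line of Eq. (15). For large $\tau$ the divergence is an effect of strong noise.

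Our results are asymptotic at fixed $\tau$ and $D$, and we give no rate of convergence. The thresholds, the exponents and the scaling function in Eq. (13) are explicit. The amplitudes $K$ and $Q$ are expressed through an invariant measure in Eqs. (B2) and (C1). The term $K/\omega$ relies on the absence of a lower boundary for the phase, and a model with such a boundary would need a separate analysis.

## Appendix A: The chain of feedback values

In all appendices $D>0$. The state space is $[\min(1,2\pi a),\infty)$, which equals $[1,\infty)$ near the corner. Let $P$ be the transition kernel, $\mathcal Lg=Pg-g$, and $\Delta=X-2\pi\varepsilon$.

### 1. Basic properties

The following facts hold for $0\le\omega\le1$ and $0<a\le1$.

- $T<\infty$ almost surely, by comparison with the recurrent diffusion that has $\omega=w=0$.
- By Girsanov's theorem, the law of $T$ is equivalent to Lebesgue measure on $(0,\infty)$. So $P(u,\cdot)$ is equivalent to Lebesgue measure on $(2\pi a,2\pi a+u)$.
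- The unreset phase almost surely exceeds $2\pi$ immediately after $T$. So, with a common noise path, $T$ is almost surely continuous at each given $(u,\omega)$. Hence $Pf(u)$ is jointly continuous in $(u,\omega,a)$ for continuous $f$.

The chain is therefore Feller and irreducible with respect to Lebesgue measure on an interval. For such chains compact sets are petite, and the following results hold (Ref. [12], Chaps. 6, 8, 10, 11, 14 and 17).

**(R)** If $V\ge0$ tends to infinity and $\mathcal LV\le0$ outside a compact set, the chain is recurrent. A nonzero $\sigma$-finite measure with $\nu P\le\nu$ is then invariant and unique up to a factor.

**(F)** Suppose $V\ge0$ and $\mathcal LV\le-f+C_0\mathbf 1_B$, with $B$ compact and $\inf f>0$. Then there is a unique stationary law $\mu$, it satisfies $\mu(f)\le C_0$, and the ergodic theorem holds from every initial state.

### 2. The mean interval

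**Lemma 2.** *For $u\ge1$ and $0<\omega\le1$,*

$$\omega\,|m(u)-\lambda/u|\le C(\omega u^{-2}+e^{-\alpha u}). \tag{A1}$$

*As $\omega\to0$, the function $\omega m$ converges locally uniformly to a continuous function $h>0$.*

*Proof.* Define

$$\ell(x)=\frac\omega D\int_0^\infty e^{[-\omega s+\cos(x-s)-\cos x]/D}\,ds.$$

This function solves $D\ell'+(\omega-\sin x)\ell=\omega$ and lies between $e^{-2/D}$ and $e^{2/D}$. As $\omega\to0$ it converges uniformly to $I_0(1/D)e^{-\cos x/D}$, where $I_0$ is the modified Bessel function.

A primitive of $\ell$, evaluated at $\phi(t)$, has drift $\omega+w\ell(\phi)$. Start from any state $(\phi_1,w_1)$ with $w_1\ge0$. Stopping at $\min(T,t)$ shows that $\mathbb ET<\infty$. Stopping at $T$ then gives

$$\omega\,\mathbb ET=\int_{\phi_1}^{2\pi}\ell\,dx-\mathbb E\int_0^Tw\,\ell(\phi)\,dt. \tag{A2}$$

Consequently,

$$e^{-2/D}(2\pi-\phi_1)-e^{2/D}\tau w_1\le\omega\,\mathbb ET\le e^{2/D}(2\pi-\phi_1). \tag{A3}$$

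Apply the upper bound at the time $S$ of Lemma 1. By Eq. (7), $\omega\,\mathbb E(T-S)=O(e^{-\alpha u})$. Together with Eq. (8), this proves Eq. (A1) for large $u$. For bounded $u$ it follows from $\omega m\le C$.

Since $w$ is integrable in time, dominated convergence shows that the right side of Eq. (A2) is jointly continuous in $(u,\omega)$ up to $\omega=0$. This gives the convergence to $h$.

Finally, fix $u$ and a level $\phi_1<0$ so low that the left side of Eq. (A3) exceeds one whenever $\tau w_1\le u$. The phase reaches $\phi_1$ before $2\pi$ with at least the probability that it has at $\omega=1$, which is positive. Hence $h(u)>0$. ∎

### 3. The stationary law

Let $\omega,\varepsilon>0$ and let $n\ge1$ be an integer. For large $u$, Taylor's formula and Lemma 1 give

$$\mathcal Lu^{n+1}\le(n+1)u^n\Big[-2\pi\varepsilon+C_n\Big(\frac\omega u+\frac1{u^2}+\frac{\varepsilon^2}u\Big)\Big].$$

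This is at most $-\varepsilon u^n$ for $u\ge u_*:=C_n'(\omega/\varepsilon+\varepsilon^{-1/2})$. For $u\le u_*$ we have $\mathcal Lu^{n+1}\le C_nu_*^n$, because $\Delta\le2\pi$. By (F), the stationary law exists and

$$\mu(u^n)\le C_n\,\varepsilon^{-1}\big(\omega/\varepsilon+\varepsilon^{-1/2}\big)^n. \tag{A4}$$

Each interval $T$ is a function of two consecutive states, so the ergodic theorem gives $r=1/\mu(m)$. Stationarity of the mean of $u$ gives

$$2\pi\varepsilon=\mu(\mathbb EX). \tag{A5}$$

By Eq. (3), $\mathbb EX\le2m$, and Eq. (4) follows.

For a fixed noise path the map (2) is nondecreasing in $u$ and $\omega$. Therefore $\mu$ is stochastically nondecreasing in $\omega$.

### 4. The local limit at the corner

Fix a continuous, compactly supported $\zeta\ge0$ that equals one on $[1,4\pi]$, and put $\varrho=\mu(\zeta)$. Let $P_0$ be the kernel at $\omega=\varepsilon=0$.

**Lemma 3.** *Let $\tau\ge2$. Then $P_0$ has a unique invariant measure $\nu$ with $\nu(\zeta)=1$. It is locally finite, has no atoms, and charges every open interval in $(2\pi,\infty)$. As $(\omega,\varepsilon)\to(0,0)$, the measures $\mu/\varrho$ converge vaguely to $\nu$.*

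*Proof.* Since $X\le2\pi$,

$$\sqrt{u+X}\le\sqrt u+\frac X{2\sqrt u}-\frac{X^2}{8(u+2\pi)^{3/2}}.$$

By Lemma 1 and $c\ge0$, we get $P_0\sqrt u\le\sqrt u$ for large $u$. So (R) applies to $P_0$.

The function $P\zeta$ is positive and jointly continuous, and $\mu(P\zeta)=\varrho$. Hence $\mu([1,R])\le C_R\varrho$ near the corner. Every sequence of the measures $\mu/\varrho$ thus has a vague subsequential limit $\nu'$, and $\nu'(\zeta)=1$.

For continuous, compactly supported $f\ge0$, the convergence $Pf\to P_0f$ is locally uniform. Therefore $\nu'(P_0f)\le\lim\mu(Pf)/\varrho=\nu'(f)$. By (R), $\nu'$ is invariant and does not depend on the subsequence. The remaining properties follow from invariance and the form of $P_0(u,\cdot)$. ∎

## Appendix B: Moments of the stationary law

**Lemma 4.** *Let $\tau\ge2$. There is a constant $j\in(0,\infty)$, depending only on $\tau$ and $D$, with the following property. Fix $\Lambda>0$ and $k\in\mathbb R$, and let $(\omega,\varepsilon)\to(0,0)$ with*

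$$\omega^2\le\Lambda\,\varepsilon\ln(1/\varepsilon). \tag{B1}$$

*Then $\mu(u^{k-1})$ lies between two positive multiples of $\varrho M_k$, and*

$$
\mu(u^{k-1})\sim j\varrho\,(M_k+Q_k),\qquad
Q_k=\begin{cases}\dfrac{\nu(u^{k-1})}j-\dfrac1{\kappa-1-k},&k<\kappa-1,\\[2mm]0,&k\ge\kappa-1.\end{cases} \tag{B2}
$$

*The integral $\nu(u^{k-1})$ is finite for $k<\kappa-1$.*

*Proof.* Constants may now also depend on $k$ and $\Lambda$. Note that $M_k$ is bounded below by a positive constant.

**Step 1: Test functions.** Fix a smooth nondecreasing function $\chi_1$ with $\chi_1(x)=x$ for $x\le\frac12$ and $\chi_1(x)=1$ for $x\ge1$. For $R\ge1$ put $\chi(u)=\chi_1(u/R)$. Uniformly in $R$,

$$\chi\le Cu/R,\qquad 0\le\chi'\le C\chi/u,\qquad|\chi''|\le C\chi/u^2.$$

The choice $R=1$ gives $\chi\equiv1$ on the state space. For $0<\eta\le\frac12$ define

$$p_\pm=p\,e^{\mp8\eta u^{-1/8}/D},\qquad\gamma_\pm(u)=\frac1{Dp_\pm(u)}\int_u^\infty v^kp_\pm(v)\,dv,\qquad g_\pm(u)=\int_1^u\chi\gamma_\pm\,dv .$$

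Since $Dp'/p=b$,

$$D\gamma_\pm'+b\gamma_\pm=-u^k\mp\eta u^{-9/8}\gamma_\pm. \tag{B3}$$

**Step 2: Drift up to $U=\varepsilon^{-3/5}$.** On $[1,2U]$, condition (B1) implies

$$\omega+|b|\le Cu^{-2/3},\qquad\varepsilon+|b'|\le Cu^{-5/3}.$$

Drop the subscript $\pm$ for the moment and put $H=\gamma+u^{k+2/3}$. Equation (B3) and its derivative give $|\gamma'|+|\gamma''|+|H'|\le Cu^{-2/3}H$. So on $[1,2U]$,

$$|g''|+|g'''|\le Cu^{-2/3}\chi H,\qquad H(v)\le H(u)\,e^{C|u^{1/3}-v^{1/3}|}.$$

These constants do not depend on $R$ or $\eta$.

For large $u\le U$, expand $g(u+\Delta)$ to second order. If $|X|\le1$, the remainder is at most $C|\Delta|^3u^{-2/3}\chi H$. Otherwise it is at most $Cu^2e^{Cu^{1/3}}\chi H$, and this event has probability $O(e^{-\alpha u})$. By Lemma 1,

$$\mathbb E\Delta=\frac{\lambda b}u+O(u^{-8/3}),\qquad\mathbb E\Delta^2=\frac{2D\lambda}u+O(u^{-3/2}),\qquad\mathbb E|\Delta|^3=O(u^{-3/2}).$$

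Thus $\mathcal Lg=(\lambda/u)(Dg''+bg')+O(u^{-13/6}\chi H)$. By Eq. (B3) this reads

$$\mathcal Lg_\pm=\frac\lambda u\Big[D\chi'\gamma_\pm-\chi u^k\mp\eta u^{-9/8}\chi\gamma_\pm+O\big(u^{-7/6}\chi\gamma_\pm+u^{k-1/2}\chi\big)\Big].$$

Because $7/6>9/8$, the perturbation absorbs the first error term for large $u$. Hence there is $u_\eta>4\pi$, independent of $R,\omega,\varepsilon$, such that

$$\pm\mathcal Lg_\pm\le\pm\frac\lambda u\big[D\chi'\gamma_\pm-(1\mp\eta)\chi u^k\big],\qquad u_\eta\le u\le U. \tag{B4}$$

**Step 3: The other two ranges.** Since $\kappa\ge0$, condition (B1) gives, for $s\ge0$,

$$\frac{p(u+s)}{p(u)}\le e^{(\omega s-\varepsilon s^2/2\tau)/D}\le\varepsilon^{-\Lambda\tau/D}e^{-\varepsilon s^2/(4\tau D)}.$$

Hence $M_k\le\varepsilon^{-C}$ and $g_\pm(u)\le\varepsilon^{-C}u^C$. In particular $g_\pm$ is integrable, so $\mu(\mathcal Lg_\pm)=0$.

For small $\varepsilon$ we have $\omega/\varepsilon+\varepsilon^{-1/2}\le\varepsilon^{-0.55}$. Equation (A4) with large $n$ then shows that $\mu(u^q;u>U)=O(\varepsilon^N)$ for all $q$ and $N$. On $u<u_\eta$, both sides of Eq. (B4) are bounded in absolute value by $C_\eta M_k/R$, and this set has mass at most $C_\eta\varrho$.

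Integrating Eq. (B4) therefore gives, for fixed $R$ and small $\varepsilon$,

$$\pm(1\mp\eta)\,\mu(\chi u^{k-1})\le\pm\mu\big(D\chi'\gamma_\pm/u\big)+\frac{C_\eta}R\varrho M_k+O(\varepsilon^N). \tag{B5}$$

**Step 4: Order of magnitude.** Take $R=1$ and $\eta=\frac12$. The upper sign in Eq. (B5) gives $\mu(u^{k-1})\le C\varrho M_k+O(\varepsilon^N)$. For $k=1$ this implies $\varrho\ge\varepsilon^C$. The term $O(\varepsilon^N)$ is thus $o(\varrho)$ for large $N$, and $\mu(u^{k-1})\le C\varrho M_k$.

For the lower bound use $\tilde g=(g_--g_-(u_\eta))^+$. On $[u_\eta,U]$ we have $\mathcal L\tilde g\ge\mathcal Lg_-\ge-2\lambda u^{k-1}$. On $[u_\eta,u_\eta+2\pi]$ we have $\gamma_-\ge M_k/C$, so

$$\mathcal L\tilde g(u)\ge\frac{M_k}C\,\mathbb E(u+\Delta-u_\eta)^+,\qquad u<u_\eta.$$

By Lemma 3, the $\mu$-integral of this expectation over $u<u_\eta$ is at least $\varrho/C$. The range $u>U$ is negligible as before. Now $\mu(\mathcal L\tilde g)=0$ gives $\mu(u^{k-1})\ge\varrho M_k/C$.

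**Step 5: Exact asymptotics.** Put $J(R)=\nu(\chi'u^{\kappa-1})$. We have

$$D\gamma_\pm=e^{O(\eta)}\,p^{-1}\int_u^\infty v^kp\,dv,$$

and $p\to u^{-\kappa}$ uniformly on $[1,R]$. We take limits in Eq. (B5) in the following order: first $(\omega,\varepsilon)\to(0,0)$, then $R\to\infty$, then $\eta\to0$. By passing to subsequences, it suffices to treat two cases.

*Case (a): $M_k\to\infty$.* By Lemma 3,

$$\mu(D\chi'\gamma_\pm/u)=e^{O(\eta)}\varrho M_k\,[J(R)+o(1)],\qquad\mu\big((1-\chi)u^{k-1}\big)=o(\varrho M_k).$$

The two signs in Eq. (B5) give

$$\limsup\frac{\mu(u^{k-1})}{\varrho M_k}\le\liminf_{R\to\infty}J(R),\qquad\liminf\frac{\mu(u^{k-1})}{\varrho M_k}\ge\limsup_{R\to\infty}J(R).$$

This case does occur, for instance for $k=\kappa$. So $j=\lim_RJ(R)$ exists, and Step 4 shows that $0<j<\infty$. Since $J$ does not involve $k$, $\Lambda$ or the sequence, neither does $j$. We obtain $\mu(u^{k-1})\sim j\varrho M_k$.

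*Case (b): $M_k\to M<\infty$.* By Fatou's lemma, $k<\kappa-1$ and $I:=1/(\kappa-1-k)\le M$. Step 4 and Lemma 3 give $\nu(u^{k-1})<\infty$. For every $k<\kappa-1$ this case occurs along $\omega=\varepsilon$, so all $Q_k$ are finite.

Now $\int_u^\infty v^kp\,dv\to M-I+Iu^{k+1-\kappa}$ uniformly on $[1,R]$. Hence

$$\mu(D\chi'\gamma_\pm/u)=e^{O(\eta)}\varrho\,\big[(M-I)J(R)+I\,\nu(\chi'u^k)+o(1)\big].$$

As $R\to\infty$, we have $\nu(\chi'u^k)\le C\nu(\chi u^{k-1})\to0$ by dominated convergence. Also, $\mu((1-\chi)u^{k-1})/\varrho$ tends to $\nu((1-\chi)u^{k-1})$, which tends to $\nu(u^{k-1})$ as $R\to\infty$. Equation (B5) thus gives

$$\mu(u^{k-1})/\varrho\to\nu(u^{k-1})+j(M-I)=j(M+Q_k)>0.$$

In both cases Eq. (B2) follows. ∎

## Appendix C: Proof of Theorem 2

Define

$$K=\nu(h)/j,\qquad Q=Q_1. \tag{C1}$$

Lemma 2 gives $0<h\le Ce^{-\alpha u}$, so $0<K<\infty$ by Lemma 4. The stated properties of $Q$ follow from Eq. (B2). Fix a large $\Lambda$. It suffices to treat sequences that satisfy condition (B1) and sequences that violate it.

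### 1. Small drive

Assume condition (B1). Then $p\le C$ for $u\le\varepsilon^{-1/3}$, and $p\le\varepsilon^{-\Lambda\tau/2D}$ everywhere. So $M_{1-q}$ is bounded for some large $q$, and Lemma 4 gives $\mu(u^{-q})\le C\varrho$.

Put $h_\omega=\omega(m-\lambda/u)$. By Lemmas 2 and 3, $\mu(h_\omega;u\le R)/\varrho\to\nu(h;u\le R)$. By Eq. (A1),

$$\mu(|h_\omega|;u>R)\le\frac CR\big[\omega\,\mu(1/u)+\varrho\big].$$

Letting $R\to\infty$ and using Eq. (B2) with $k=0$, we obtain

$$\frac\omega r=\omega\lambda\,\mu(1/u)+\mu(h_\omega)\sim j\varrho\,(\omega\lambda M_0+K).$$

The term $\omega Q_0$ has been dropped because it tends to zero. Equation (B2) with $k=1$ reads $1\sim j\varrho\,(M_1+Q)$. Eliminating $j\varrho$ gives Eq. (12).

### 2. Larger drive

Assume $\omega\ge\omega_\Lambda:=\sqrt{\Lambda\varepsilon\ln(1/\varepsilon)}$. The Gaussian factor in Eq. (16) has width $o(\bar u)$, and on $u\le\bar u/2$ it is at most $\varepsilon^{\Lambda\tau/8D}$. Since $\bar u\le\tau/\varepsilon$, this range is negligible in $M_{-1}$, $M_0$ and $M_1$ once $\Lambda$ is large. Thus

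$$M_{\pm1}\sim\bar u^{\pm1}M_0,\qquad\omega M_0\to\infty.$$

The right side of Eq. (12) is therefore asymptotic to $\bar u/\lambda=\omega/(2\pi\varepsilon)$.

On the other hand, Eqs. (5) and (A1) give $\mathbb EX=\omega m(u)+O(u^{-2})$ for all $u\ge1$. By Eq. (A5),

$$2\pi\varepsilon=\omega/r+O\big(\mu(u^{-2})\big).$$

By stochastic monotonicity, $\mu(u^{-2})$ is at most its value at $\omega=\omega_\Lambda$. There Lemma 4 applies and bounds it by

$$CM_{-1}/M_1=O(\varepsilon^2/\omega_\Lambda^2)=o(\varepsilon).$$

Hence $r\sim\omega/(2\pi\varepsilon)$, which completes the proof. ∎
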